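\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\tO}{\tilde O}
\newcommand{\eps}{\epsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inp}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\unit}{unit}
\DeclareMathOperator{\TM}{TM}

\title{Byzantine-Robust Local Minima at the Attack-Free Rate\\ via Bucket Mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A server trains a non-convex model with $n$ workers whose gradients differ by $\zeta$, and a fraction $\delta$ of the workers is Byzantine. Karimireddy, He and Jaggi showed that the gradient norm can be brought down to any $\eps\gtrsim\sqrt\delta\zeta$ with $O((\delta+1/n)\eps^{-4})$ stochastic gradients per worker. The point reached may be a saddle. We show that if the local Hessians are $\rho$-Lipschitz and the sample Hessians have bounded variance, then the smallest Hessian eigenvalue can also be brought above $-O(\sqrt{\delta\rho\zeta})$. This curvature floor does not depend on the dimension or on $n$, lies below the limit for inexact gradient oracles, and is optimal. An approximate local minimum, with gradient $O(\eps)$ and curvature $-O(\sqrt{\rho\eps})$, costs each worker $\tO(\eps^{-3}/n+\eps^{-5/2})$ oracle calls, with only logarithmic dependence on the dimension. The leading term is the optimal single-machine rate divided by $n$, even for constant $\delta$. For overparameterized models both floors vanish. The main tool is a power method that mixes the normalized outputs of random buckets with Gaussian weights, so that attackers cannot cancel the escape direction.
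\end{abstract}

\section{Introduction}

In federated learning a server fits one model to data that stays with $n$ workers. Some workers may be Byzantine and send arbitrary messages. When the good workers hold different data, their honest disagreement gives the attackers room to hide. The reference guarantee for this setting is Theorem 2 of \citet{khj}: bucketing, robust aggregation and worker momentum together give
\begin{equation}\label{eq:khj}
\tfrac1T\textstyle\sum_{t<T}\E\norm{\nabla f(x_t)}^2=O\Big(\delta\zeta^2+\sigma\sqrt{\tfrac{LF^0}{T}(\delta+\tfrac1n)}+\tfrac{LF^0}{T}\Big).
\end{equation}
They also show that the floor $\delta\zeta^2$ is necessary in general, and that it disappears under overparameterization.

The bound \eqref{eq:khj} does not distinguish a minimum from a saddle point, and saddles are easy to exploit. In dimension $d$, a random perturbation has a component of only $1/\sqrt d$ along the escape direction. Cancelling it takes a change far smaller than the disagreement among good workers. We determine how much negative curvature the attackers can hide, and we remove the rest at a leading-order cost that does not involve $\delta$.

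Our contributions are the following.
\begin{itemize}
\item We introduce \emph{bucket mixing}, a search for negative curvature whose accuracy does not depend on $d$ or $n$ and whose cost is polylogarithmic in $d$ (Theorem~\ref{thm:search}). The error guarantee of a robust aggregator is not enough for this (Proposition~\ref{prop:attack}).
\item We strengthen \eqref{eq:khj} to a high-probability second-order guarantee with curvature floor $O(\sqrt{\delta\rho\zeta})$. For the usual notion of an approximate local minimum, the leading cost is $\eps^{-3}/n$ (Theorem~\ref{thm:main}).
\item We prove that this floor is optimal (Theorem~\ref{thm:lower}), and that it vanishes under overparameterization (Corollary~\ref{cor:over}).
\end{itemize}

\paragraph{Setup and notations.} The good workers form a set $\cG\subseteq[n]$, and $\E_{i\sim\cG}$ is the average over it. The objective on $\mathbb R^d$ is $f=\E_{i\sim\cG}f_i$, where $f_i(x)=\E_\xi F_i(x;\xi)$ and $f(x_0)-\inf f\le F^0$. We make two assumptions on the good workers, for all $x,y,v$.
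\begin{itemize}
\item[(A1)] Each $f_i$ has an $L$-Lipschitz gradient. Sample gradients are unbiased with variance at most $\sigma^2$, and
\[\zeta(x)^2:=\E_{i\sim\cG}\norm{\nabla f_i(x)-\nabla f(x)}^2\le\zeta^2+B^2\norm{\nabla f(x)}^2.\]
\item[(A2)] The functions $f_i$ and $F_i(\cdot;\xi)$ are $C^2$. Sample Hessians are unbiased, and
\[\E_\xi\norm{(\nabla^2F_i(x;\xi)-\nabla^2f_i(x))v}^2\le\sigma_H^2\norm v^2,\qquad \E_{i\sim\cG}\norm{\nabla^2f_i(x)-\nabla^2f_i(y)}^2\le\rho^2\norm{x-y}^2.\]
\end{itemize}
(A1) is the setting of \citet{khj}, and \eqref{eq:khj} is the case $B=0$. (A2) is additional. Matrix norms are operator norms. The server knows the positive bounds $L,\sigma,\sigma_H,\rho,F^0$.

An \emph{oracle call} is one sample gradient or one sample Hessian--vector product. A worker may evaluate a sample at several points. Appendix~\ref{app:fd} shows how to use gradients only. A point $x$ is \emph{$(\eps,\gamma)$-stationary} if $\norm{\nabla f(x)}\le\eps$ and $\nabla^2f(x)\succeq-\gamma I$. We write $\unit(z)=z/\norm z$, with $\unit(0)=0$.

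\paragraph{Byzantine attack model.} The Byzantine set is fixed and has at most $q=\delta n$ members, where the integer $q$ is known and $\delta\le\delta_{\max}<1/2$. The attackers collude. They know all the functions, and all messages, samples and coins produced so far, but not future randomness. We put $\nu=\delta+1/n$. Constants may depend on $\delta_{\max}$. The notation $\tO$ also hides polylogarithmic factors in $d$, $L/\gamma$ and the inverse failure probability.

\section{Related work}

\textbf{First-order guarantees.} \citet{nnm} gave a deterministic alternative to bucketing, and \citet{gb} determined the breakdown point under (A1). \citet{marina} added variance reduction. \citet{shi} proved matching complexity bounds for methods that act on the output of a given robust aggregator. Our method is not of this kind. Recent work gives a unified analysis of robust SGD \citep{ruan}, acceleration through inexact oracles \citep{gaucher}, and faster rates under Lipschitz Hessians \citep{muon}. These results do not bound the curvature at the output of a non-convex problem.

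\textbf{Saddle points under attack.} The closest works are \citet{yin} and \citet{safeguard}. Given gradients with adversarial error $\Delta$, the former reach curvature $-\tO(\Delta^{2/5}d^{1/5})$, and prove that no method with this oracle can beat the order $-\Delta^{1/2}$. They also note that it is unclear whether negative curvature search can be made robust. In our setting $\Delta\asymp\sqrt\delta\zeta$, so their limit scales as $\delta^{1/4}$, while our floor scales as $\delta^{1/2}$. The latter treat identical data and bounded noise, and find an $(\eps,\sqrt\eps)$-stationary point in $\tO((\delta^2+1/n)\,d\,\eps^{-4})$ rounds. Both papers need regularity of $f$ only, which is weaker than (A2). \citet{ghosh} study a robust cubic-regularized Newton method.

\textbf{Saddle points without attackers.} On one machine, \citet{arjevani} find an $(\eps,\gamma)$-stationary point with $\tO(\eps^{-3}+\eps^{-2}\gamma^{-2}+\gamma^{-5})$ oracle calls. They prove a lower bound $\Omega(\eps^{-3}+\gamma^{-5})$ for zero-respecting methods. Our outer loop follows theirs and that of \citet{neon2}, with the recursive gradient estimator of \citet{sarah} and \citet{spider}.

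\textbf{Other tools.} Buckets of size about $1/\delta$ come from \citet{khj}. We also use the extragradient method \citep{korpelevich}, shift-and-invert \citep{garber}, a second-moment bound for random matrix products in the style of \citet{jain}, the median trick \citep{ny} and online gradient descent \citep{zinkevich}. Random checks of workers appear in \citet{btard}, and weighting workers against a reference gradient appears in \citet{fltrust}. Those methods need shared or trusted data, and ours does not.

\section{An attack against black-box aggregation}

Let $\TM$ be the coordinate-wise trimmed mean, which drops the $q$ largest and $q$ smallest values. \citet{nnm} prove that for every set $S$ of $n-q$ inputs with mean $\bar m_S$,
\[\norm{\TM(m_1,\dots,m_n)-\bar m_S}^2\le\tfrac{6q}{n-2q}\big(1+\tfrac q{n-2q}\big)\,\E_{i\sim S}\norm{m_i-\bar m_S}^2.\]
Averaging over $S\subseteq\cG$ and using Jensen's inequality gives, for $\bar m=\E_{i\sim\cG}m_i$,
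\begin{equation}\label{eq:tm}
\norm{\TM(m_1,\dots,m_n)-\bar m}^2\le c\delta\,\E_{i\sim\cG}\norm{m_i-\bar m}^2,\qquad c:=6/(1-2\delta_{\max})^2.
\end{equation}
Under heterogeneity the right side does not vanish, however large the batches are. So \eqref{eq:tm} provides only a \emph{$\Delta$-inexact oracle}: on a query $(x,v)$ it returns $\nabla f(x)$ within $\Delta$ and $\nabla^2f(x)v$ within $\Delta\norm v$. A standard hidden-direction argument \citep[compare][]{jin} shows that this is not enough.

\begin{proposition}\label{prop:attack}
There are functions $f_u$, indexed by unit vectors $u$ and with $L,\rho,F^0=O(1)$, such that the following holds for each $\Delta\le1/4$ and a suitable $\Delta$-inexact oracle. For uniformly random $u$, any method making $T$ queries finds a $(\frac12,\frac12)$-stationary point with probability at most $(4T+2)e^{-\Omega(\Delta^2d)}$.
\end{proposition}
\begin{proof}
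Let $x_0=0$ and $f_u(x)=\frac12\norm x^2-\inp ux^2\Psi(\norm x^2)$, where $\Psi$ is smooth, equals $1$ on $[0,1]$ and vanishes on $[4,\infty)$. Call $y$ blind if $|\inp uy|\le\Delta\norm y/C$, for a large absolute constant $C$. Each term of $\nabla f_u(x)-x$ and of $\nabla^2f_u(x)v-v$ has a factor $\inp ux$ or $\inp uv$, and vanishes for $\norm x\ge2$. So the oracle may answer $(x,v)$ when both vectors are blind. Against these answers the queries and the output are independent of $u$. Each of these $2T+1$ vectors is blind except with probability $2e^{-d\Delta^2/(2C^2)}$. A blind output has Hessian $I-2uu^\top$ if $\norm x\le1$, and gradient norm at least $3/4$ otherwise.
\end{proof}

\section{Constructing a robust curvature search using bucketing}\label{sec:search}

We fix the constants $\omega=1/4000$, $\theta=10^{-4}\omega^2$ and $c_0=\theta^2/(5c^3)$. They are chosen to keep the proofs short and are far from practical.

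\begin{definition}
Positive accuracies $(\eps,\gamma)$ are \emph{admissible} if
\[\delta B^2\le c_0,\qquad\delta\zeta^2\le c_0\eps^2,\qquad\delta\rho(1+B)(\zeta+B\eps)\le c_0\gamma^2.\]
\end{definition}
The first two conditions give $\delta(1+B)(\zeta+B\eps)\le2\sqrt{c_0}\,\eps$. So the third follows from them whenever $\gamma^2\ge2\rho\eps/\sqrt{c_0}$.

In this section $(\eps,\gamma)$ is admissible and $x$ is fixed. We write $H_i=\nabla^2f_i(x)$, $H=\nabla^2f(x)$ and $G=\norm{\nabla f(x)}$. We have not assumed that the local Hessians are similar, but a weak form of similarity follows by interpolation.

\begin{lemma}[Similar gradients give similar Hessians]\label{lem:similar}
Let $\gamma_x=\gamma\max\{1,G/\eps\}$. For all $v\in\mathbb C^d$,
\[c\delta\,\E_{i\sim\cG}\norm{(H_i-H)v}^2\le\theta^2\big(\norm{Hv}^2+\gamma_x^2\norm v^2\big).\]
\end{lemma}
This is an average bound for each fixed $v$. It does not make $\norm{H_i-H}$ small, so the bottom eigenvector of a single worker or bucket may be useless.

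\subsection{Bucket mixing algorithm}

A \emph{bucket} is a uniformly random set of $s=\lfloor1/(2\delta)\rfloor$ workers, or all $s=n$ workers if $q=0$. It is \emph{good} if it lies in $\cG$, which has probability at least $1/2$. Let $\mu\in[\gamma,L]$ be a guess for $-\lambda_{\min}(H)$. The search has three steps.

\textbf{Filtering.} Put $a=\omega\mu$ and $P=a^2\big(a^2I+(H+\mu I)^2\big)^{-1}$. This matrix keeps the eigenvectors of $H$ with eigenvalue near $-\mu$ and damps the others. $\textsc{Filter}(C,v,\mu)$ approximates $Pv$ using only the bucket $C$. It starts at $y=0\in\mathbb C^d$, repeats
\[y'\gets y-h(\hat Wy-av),\qquad y\gets y-h(\hat W'y'-av)\]
$I_1$ times, and returns the real part of $y$. Each of $\hat W,\hat W'$ has the form $aI-\mathrm i(\hat H+\mu I)$, where $\hat H$ averages one fresh sample Hessian per member of $C$. The server obtains these products by querying the members. We take $h=\min\{\frac1{9L},\frac{a\theta^2s}{20\sigma_H^2}\}$ and $I_1=\lceil\frac2{ha}\ln\frac2{\theta^2}\rceil$.

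\textbf{Mixing.} The server normalizes the outputs of many buckets and adds them with Gaussian weights, drawn after the outputs are in. The component of the sum along any direction is then Gaussian, and a bad bucket can only add to its variance. Normalization stops bad buckets from drowning out good ones.

\textbf{Polishing.} A vector close to an eigenvector can still have positive curvature, since $L$ may be much larger than $\mu$. $\textsc{Polish}(z,\mu)$ repairs this by approximately solving $(H+2\mu I)y=\mu z$, starting from $y_0=0$. Each worker keeps $K$ running estimates of $H_iy_j$, initially zero. It updates each one by adding the mean of $b$ fresh products $\nabla^2F_i(x;\xi)(y_{j+1}-y_j)$. The server applies $\TM$ to each of the $K$ copies. It lets $\hat h_j$ be their \emph{median}, meaning the result with the smallest ball around it that contains more than half of the results. For $j=0,\dots,I_2$ it accepts $y_j$ if
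\begin{equation}\label{eq:accept}
\norm{y_j}\ge16\omega\quad\text{and}\quad\norm{\hat h_j+\mu y_j}\le\mu\norm{y_j}/4.
\end{equation}
Otherwise it sets $y_{j+1}=y_j-\frac1{3L}(\hat h_j+2\mu y_j-\mu z)$, and gives up if $\sum_{l\le j}\norm{y_{l+1}-y_l}^2>6\mu/L$. We take $b=\lceil\frac{2000c\nu\sigma_H^2}{\theta^2L\mu}\rceil$ and $I_2=\lceil\frac{24L}\mu\ln\frac{96L}{\omega^2\mu}\rceil$. Finally, $K$ is the least integer for which $2^{-K}$ times the maximum number of calls to \textsc{Polish} in Algorithm~\ref{alg:search} is at most $p/2$.

\begin{algorithm}[h]
\caption{$\textsc{Search}(x,\gamma,p)$ using bucket mixing, with $J=64+\lceil3\ln d\rceil$}\label{alg:search}
\begin{algorithmic}[1]
\For{each $\mu\in\{\gamma(1+\omega)^j:j\ge0\}$ with $\mu\le L$, and each of $\lceil\log_2(2/p)\rceil$ trials}
\State draw $v_1$ uniformly from the unit sphere
\For{$t=1,\dots,J$}
\State draw independent buckets $C_1,\dots,C_J$ and set $z_{t,k}\gets\textsc{Filter}(C_k,v_t,\mu)$
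\State draw independent $g_1,\dots,g_J\sim\mathcal N(0,1)$ and set $v_{t+1}\gets\unit\big(\sum_kg_k\unit(z_{t,k})\big)$
\EndFor
\State run $\textsc{Polish}(z_{t,k},\mu)$ for all $t,k$; if one accepts a vector $y$, \Return $\unit(y)$
\EndFor
\State \Return $0$
\end{algorithmic}
\end{algorithm}

\subsection{Robust curvature search}

\begin{theorem}\label{thm:search}
Assume (A1) and (A2), and let $(\eps,\gamma)$ be admissible. Algorithm~\ref{alg:search} uses $\tO(L/\gamma+\nu\sigma_H^2/\gamma^2)$ oracle calls per worker. Against any attack, with probability at least $1-p$ its output $y$ satisfies both of the following.
\begin{itemize}
\item[(i)] If $y\ne0$, then $y^\top Hy\le-\gamma/2+4\theta\gamma G/\eps$.
\item[(ii)] If $G\le\eps$ and $\lambda_{\min}(H)<-\gamma$, then $y\ne0$.
\end{itemize}
\end{theorem}
The proof is in Appendix~\ref{app:search}. While the good buckets return short vectors, normalization magnifies the hidden component of $v_t$ by a constant factor per stage. This cannot continue for more than $O(\log d)$ stages. So some good bucket returns a long vector, and that vector is nearly an eigenvector.

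\section{Robust non-iid optimization using the curvature search}

\subsection{Algorithm description}

Define
\[N_1=1+\frac{LF^0}{\eps^2},\qquad N_2=1+\frac{\rho^2F^0}{\gamma^3},\qquad\Gamma=\min\Big\{N_1+N_2,\ 1+\frac{\sigma_H}\sigma\Big(\frac{F^0}\eps+\frac{\rho F^0}{\gamma^2}\Big)\Big\}.\]
A run of Algorithm~\ref{alg:main} has $N=\lceil10^4(N_1+N_2)\rceil$ steps. Gradient steps have nominal length $\ell=100F^0/(N\eps)$. Curvature steps have nominal length $\gamma/\rho$ and occur with probability $\pi=12\rho^2\ell\eps/\gamma^3\le0.12$. Put $\bar\eps=\sqrt{c_0}\,\eps$ and $b_\star=\lceil\nu\sigma^2/\bar\eps^2\rceil$. We call the run \emph{long} if $q\ge1$ and $\Gamma\ge qn$, and \emph{short} otherwise. The variance budget is $V=n\bar\eps^2$ in a long run and $V=\bar\eps^2/\nu$ in a short one.

\textbf{Workers.} Worker $i$ keeps an estimate $m_i$ of $\nabla f_i(x_t)$. A \emph{restart} sets $m_i$ to the mean of $\lceil2\sigma^2/V\rceil$ fresh gradients. It happens at $t=0$, and whenever the total nominal length of the steps since the last restart exceeds $\sigma/\sigma_H$. After any other step, of nominal length $\ell_t$, the worker adds to $m_i$ the mean of $\lceil2\sigma\sigma_H\ell_t/V\rceil$ fresh differences $\nabla F_i(x_{t+1};\xi)-\nabla F_i(x_t;\xi)$.

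\textbf{Server.} Let $o=\TM(m_1,\dots,m_n)$. In a short run the gradient estimate is $\hat g=o$. In a long run the $m_i$ are too noisy for this, and the server learns weights $w\in\mathbb R^n$ to correct $o$. Call worker $i$ \emph{far} if $\norm{m_i-o}>\tau:=n\bar\eps$. Let $M$ be the matrix whose $i$th column is $0$ if $i$ is far and $m_i-o$ otherwise. If more than $2q$ workers are far, set $M=0$ instead. The estimate is $\hat g=o+Mw$.

After that, with probability $qn/N$, the server \emph{audits}. It asks each worker for the mean of $b_\star$ fresh gradients at $x_t$, lets $\tilde g$ be the trimmed mean of the replies, and updates
\[w\gets w-(n^3\bar\eps)^{-1}M^\top\unit(\hat g-\tilde g).\]

\textbf{Final test.} Let $p'=p/(4\lceil\log_2(2/p)\rceil)$. At a candidate $\hat x$, the server forms $\lceil\log_2(1/p')\rceil$ estimates $\tilde g$ as in an audit. The candidate passes if their median has norm at most $2\eps$ and $\textsc{Search}(\hat x,4\gamma,p')=0$.

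\begin{algorithm}[h]
\caption{Robust optimization to a second-order stationary point}\label{alg:main}
\begin{algorithmic}[1]
\For{each of $\lceil\log_2(2/p)\rceil$ runs, starting from $x_0$ and $w=(1/n,\dots,1/n)$}
\For{$t=0,\dots,N-1$}
\State collect the $m_i$ and form $\hat g_t$; in a long run, audit with probability $qn/N$
\State with probability $\pi$: $y\gets\textsc{Search}(x_t,\gamma,\frac\gamma{700L})$, then $x_{t+1}\gets x_t\pm\frac\gamma\rho y$ with a fresh uniform sign
\State otherwise: $x_{t+1}\gets x_t-\ell\unit(\hat g_t)$
\EndFor
\State pick $\hat x$ uniformly from $x_0,\dots,x_{N-1}$, and \Return $\hat x$ if it passes the final test
\EndFor
\State \Return $x_0$
\end{algorithmic}
\end{algorithm}

\subsection{Convergence rates}

\begin{theorem}\label{thm:main}
Assume (A1) and (A2), and let $(\eps,\gamma)$ be admissible with $\gamma\le L$. Against any attack, Algorithm~\ref{alg:main} returns a $(4\eps,4\gamma)$-stationary point with probability at least $1-p$. The expected number of oracle calls per good worker is
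\begin{equation}\label{eq:main}
\tO\Big(N_1+\frac{\sigma^2}{\eps^2}\Big(\frac\Gamma n+\min\{\delta\Gamma,q^2\}\Big)+N_2\Big(\frac L\gamma+\frac{\nu\sigma_H^2}{\gamma^2}\Big)\Big).
\end{equation}
In particular, for $B=0$ it reaches $\norm{\nabla f}=O(\sqrt\delta\zeta)$ and $\lambda_{\min}(\nabla^2f)\ge-O(\sqrt{\delta\rho\zeta})$ at the same point, whenever $\delta\zeta>0$.
\end{theorem}
The proof is in Appendix~\ref{app:main}. The server's work is polynomial in $n$, $d$ and \eqref{eq:main}.

\begin{remark}[Attack-free leading term]\label{rem:rate}
For $\gamma^2=2\rho\eps/\sqrt{c_0}$ the bound \eqref{eq:main} becomes
\[\tO\Big(\frac{F^0\sigma\sigma_H}{n\eps^3}+\frac{\nu F^0\sigma_H^2}{\sqrt\rho\,\eps^{5/2}}+\frac{LF^0+(q^2+1/n)\sigma^2}{\eps^2}+\frac{\nu\sigma_H^2}{\rho\eps}+\frac L{\sqrt{\rho\eps}}\Big).\]
The first term does not contain $\delta$. It is the single-machine rate of \citet{arjevani} divided by $n$. By their lower bound, its order is needed even for first-order stationarity without attackers.
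\end{remark}

\begin{remark}[Comparison under (A1) alone]
Set $\pi=0$, $N_2=1$ and $\Gamma=N_1+1$, restart at every step, and drop \textsc{Search} from the final test. The proof then does not use (A2). It gives $\norm{\nabla f}\le4\eps$ at the cost of the first two terms of \eqref{eq:main}. Up to logarithms this is at most $N_1(1+\nu\sigma^2/\eps^2)$, the cost given by \eqref{eq:khj}.
\end{remark}

\subsection{Lower bounds on the curvature floor}

The gradient floor $\sqrt\delta\zeta$ is necessary by Theorem 3 of \citet{khj}, whose quadratic instances satisfy (A2). The curvature floor is necessary too, even if nothing is asked of the gradient.

\begin{theorem}\label{thm:lower}
Let $q\ge1$, $\zeta,\rho>0$, $L\ge\sqrt{\rho\zeta/\delta}$ and $F^0\ge2\sqrt{\delta\zeta^3/\rho}$. For every algorithm there is a noiseless instance with $d=1$, satisfying (A1) with $B=0$ and (A2), on which the output satisfies $f''(\hat x)\le-\frac14\sqrt{\delta\rho\zeta}$ with probability at least $1/2$.
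\end{theorem}
So $\sqrt{\delta\rho\zeta}$ is the best floor that holds for all $L$ and $F^0$. The instance uses the mean-square form of the Lipschitz condition in (A2). We do not claim optimality for the smaller class in which every local Hessian is $\rho$-Lipschitz.

\subsection{Removing both floors using overparameterization}

\citet{khj} model overparameterization by $\zeta=0$, and their Theorem 4 gives vanishing gradients when $\delta B^2$ is below a constant. With a smaller constant, Remark~\ref{rem:rate} gives vanishing negative curvature as well.

\begin{corollary}\label{cor:over}
Assume (A1) and (A2) with $\zeta=0$ and $\delta B^2\le c_0$. As $\eps\to0$ with the other parameters fixed, Algorithm~\ref{alg:main} finds a $(4\eps,O(\sqrt{\rho\eps}))$-stationary point with probability at least $1-p$, using $\tO(F^0\sigma\sigma_H/(n\eps^3))$ expected oracle calls per good worker.
\end{corollary}

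\section{Conclusion}

Heterogeneity lets Byzantine workers hide negative curvature of order $\sqrt{\delta\rho\zeta}$ and no more. Reaching this level requires the workers' individual answers, and bucket mixing uses them with only a polylogarithmic dependence on the dimension. Our results are theoretical, and the constants would have to shrink a great deal before experiments are meaningful. We leave open whether $\nu$ can be replaced by $1/n$ in the last term of \eqref{eq:main}, and whether the factor $1+B$ in the floor is needed.

\appendix

\section{Robustness of the curvature search (Proof of Theorem~\ref{thm:search})}\label{app:search}

\subsection{Supporting lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:similar}]
Both sides add over real and imaginary parts, so let $v$ be a real unit vector. For $t>0$ write $\nabla f_i(x+tv)=\nabla f_i(x)+tH_iv+r_i$. By (A2) and Minkowski's inequality, $(\E_{i\sim\cG}\norm{r_i}^2)^{1/2}\le\rho t^2/2$. In particular $\norm{\nabla f(x+tv)}\le G+t\norm{Hv}+\rho t^2/2$. Subtracting the averages over $\cG$ gives
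\[t\big(\E_{i\sim\cG}\norm{(H_i-H)v}^2\big)^{1/2}\le\zeta(x+tv)+\zeta(x)+\tfrac{\rho t^2}2\le2(\zeta+BG)+Bt\norm{Hv}+(1+B)\tfrac{\rho t^2}2.\]
Divide by $t$ and optimize over $t$. The resulting bound is $B\norm{Hv}+2\sqrt{\rho(1+B)(\zeta+BG)}$. By admissibility, $\sqrt\delta$ times this is at most $\sqrt{c_0}(\norm{Hv}+2\gamma_x)$. Now square and use $5cc_0\le\theta^2$.
\end{proof}

\begin{lemma}[Good buckets]\label{lem:filter}
Let $\eta=3\theta/\omega$. Conditionally on $C$ being good, $\textsc{Filter}(C,v,\mu)=\hat Pv$ for a real matrix $\hat P$ that depends only on $C$ and the samples. The matrix $Q=\E\hat P$ is symmetric, and $\E\norm{(\hat P-P)v}^2\le\eta^2\norm v^2$ for each fixed $v$.
\end{lemma}
\begin{proof}
The recursion is linear in $v$. Let $H_C=\E_{i\sim C}H_i$. Given $C$, the mean of $y$ follows the noiseless recursion. So $\E[\hat P\mid C]$ is a real polynomial in $H_C$, and $Q$ is symmetric. Let $\norm v=1$, $W=aI-\mathrm i(H+\mu I)$, $W_C=aI-\mathrm i(H_C+\mu I)$ and $y^\star=aW_C^{-1}v$. Then $\norm{aW_C^{-1}}\le1$ and $Pv=\mathrm{Re}(aW^{-1}v)$.

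\emph{Error from the bucket.} Put $u=W^{-1}v$. Then $\norm u\le1/a$ and $\norm{(H+\mu I)u}\le1$, so $\norm{Hu}\le2/\omega$ and $\gamma\norm u\le1/\omega$. We use this lemma only when $G\le\eps$, and assume this here, so that $\gamma_x=\gamma$. The resolvent identity gives $\norm{y^\star-aW^{-1}v}\le\norm{(H_C-H)u}$. If $q=0$, this is zero. Otherwise $C$ is a uniform $s$-subset of $\cG$ with $1/s\le4\delta\le c\delta$, and Lemma~\ref{lem:similar} gives $\E\norm{(H_C-H)u}^2\le5\theta^2/\omega^2$.

\emph{Error from the iteration.} Fix $C$. Let $e=y-y^\star$, $\alpha=ha$ and $\varsigma^2=\sigma_H^2/s$. One iteration maps $e$ to
\[e^+=(I-hW_C+h^2W_C^2)e+h^2W_C\xi-h\xi',\qquad\xi=(\hat W-W_C)y,\quad\xi'=(\hat W'-W_C)y'.\]
The three terms are orthogonal in expectation. The matrix $hW_C$ is normal, and its eigenvalues $z$ have real part $\alpha$ and $|z|\le1/3$. Hence
\[|1-z+z^2|^2=\frac{|1+z^3|^2}{|1+z|^2}\le\frac{1+|z|^2}{|1+z|^2}=1-\frac{2\alpha}{|1+z|^2}\le1-\alpha.\]
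Given $e$, we have $\E\norm\xi^2\le\varsigma^2(1+\norm e)^2$. Since $y'=y^\star+(I-hW_C)e-h\xi$ and $h^2\varsigma^2\le\alpha\theta^2/20\le2/9$, we also have $\E\norm{\xi'}^2\le2\varsigma^2(1+\norm e)^2$. Therefore
\[\E\norm{e^+}^2\le(1-\alpha)\norm e^2+5h^2\varsigma^2(1+\norm e^2)\le(1-\tfrac\alpha2)\norm e^2+\tfrac{\alpha\theta^2}4.\]
Initially $\norm e\le1$, so $\E\norm e^2\le\theta^2$ after $I_1$ iterations. Finally, $\theta+\sqrt5\,\theta/\omega\le\eta$.
\end{proof}

Call the guess $\mu$ \emph{right} if $G\le\eps$ and $\mu\le-\lambda_{\min}(H)\le(1+\omega)\mu$. Call $z$ \emph{warm} if there is a $v$ with $\norm v\le1$, $\norm{Pv}\ge20\omega$ and $\norm{z-Pv}\le\omega/2$.

\begin{lemma}[Mixing cannot be cancelled]\label{lem:mix}
If $\mu$ is right, each trial produces a warm $z_{t,k}$ with probability at least $1/2$, conditionally on the past.
\end{lemma}
\begin{proof}
Let $\cK_t$ index the good buckets of stage $t$. By Hoeffding's inequality, $|\cK_t|\ge J/4$ for all $t$, except with probability $Je^{-J/8}<0.03$. Condition on such sets $\cK_1,\dots,\cK_J$. For $k\in\cK_t$ we have $z_{t,k}=P_{t,k}v_t$. The $P_{t,k}$ are independent copies of $\hat P$, and those of stage $t$ are independent of $v_t$. Define
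\[\bar P_t=\E_{k\sim\cK_t}P_{t,k},\qquad R_t^2=\E_{k\sim\cK_t}\norm{z_{t,k}}^2,\qquad D_t^2=\E_{k\sim\cK_t}\norm{z_{t,k}-Pv_t}^2.\]

\emph{Step 1: the product of the good maps is large.} As $\mu$ is right, $\norm P\ge1/2$. By Lemma~\ref{lem:filter}, $\norm{Q-P}\le\eta$, so $\lambda:=\norm Q\ge0.4$. Also $\E\norm{\bar P_ty}^2\le(\lambda^2+4\eta^2/J)\norm y^2$ for fixed $y$. Apply $\bar P_J\cdots\bar P_1$ to a unit eigenvector of $Q$ with eigenvalue $\pm\lambda$. The result has mean of norm $\lambda^J$ and variance at most $\lambda^{2J}(e^{25\eta^2}-1)$. By Chebyshev's inequality, except with probability $0.01$,
\[\Pi:=\norm{\bar P_J\cdots\bar P_1}\ge0.4^J/2.\]

\emph{Step 2: the good outputs are long.} Condition also on all buckets and all samples of good workers in these $J$ stages. The server's Gaussians remain fresh. Choose a unit vector $u_{J+1}$ with $\norm{(\bar P_J\cdots\bar P_1)^\top u_{J+1}}=\Pi$, and put
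\[u_t=\bar P_t^\top u_{t+1},\qquad a_t=|\inp{u_t}{v_t}|,\qquad\kappa_t^2=\tfrac1J\textstyle\sum_{k=1}^J\inp{u_{t+1}}{\unit(z_{t,k})}^2.\]
Bad buckets contribute nonnegative terms to $\kappa_t^2$. So Cauchy--Schwarz gives
\[a_t=\big|\E_{k\sim\cK_t}\inp{u_{t+1}}{z_{t,k}}\big|\le2R_t\kappa_t.\]
Let $\tilde v=J^{-1/2}\sum_kg_k\unit(z_{t,k})$. Given the outputs of stage $t$ and everything before them, $\E\norm{\tilde v}^2\le1$ and $\inp{u_{t+1}}{\tilde v}=\kappa_tg$ with $g$ standard normal. Put $\chi_t=|g|/\norm{\tilde v}$, or $\chi_t=1$ if $\kappa_t=0$. Then $a_{t+1}=\kappa_t\chi_t$, and so
\begin{equation}\label{eq:growth}
a_t\chi_t\le2R_ta_{t+1}.
\end{equation}
Writing $v_1$ as a normalized $\mathcal N(0,I/d)$ vector gives $a_1=\Pi\chi_0/\sqrt d$, with $\chi_0$ of the same form. We have $\E|g|^{-1/2}<2$, so Cauchy--Schwarz bounds the conditional mean of each $\chi_t^{-1/4}$ by $\sqrt2$. By Markov's inequality, $\prod_{t=0}^J\chi_t\ge8^{-(J+1)}$ except with probability $2^{-(J+1)/4}<0.01$. Chaining \eqref{eq:growth} and using $a_{J+1}\le1$,
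\[\prod_{t=1}^JR_t\ge\frac{\Pi}{8\sqrt d}\,16^{-J}\ge\frac{40^{-J}}{16\sqrt d}\ge50^{-J}.\]

\emph{Step 3: some output is warm.} By Lemma~\ref{lem:filter}, $\E D_t\le\eta$. So $\frac1J\sum_tD_t\le4\eta$ except with probability $1/4$. By the AM--GM inequality, with probability at least $0.7$ overall,
\begin{equation}\label{eq:avg}
\tfrac1J\textstyle\sum_tR_t\ge\frac1{100}\quad\text{and}\quad\frac1J\sum_tD_t\le5\eta.
\end{equation}
The slack in \eqref{eq:avg} is used in Appendix~\ref{app:fd}. We have $R_t\le\norm{Pv_t}+D_t$ and $\norm{Pv_t}\le1$. So at least a fraction $0.005-5\eta>0.004$ of the stages have $\norm{Pv_t}\ge0.005=20\omega$. At most a fraction $10\eta/\omega=0.003$ have $D_t>\omega/2$. Hence some stage has $\norm{Pv_t}\ge20\omega$ and $D_t\le\omega/2$, and one of its good buckets has a warm output.
\end{proof}

\begin{lemma}[Median of running estimates]\label{lem:track}
Suppose each good worker $i$ keeps $K$ estimates of an adaptively chosen target $\Phi_i^j$ at times $j=0,1,\dots$. Suppose each error is a sum of increments that, given the past, are centered, are independent over workers and copies, and have second moment at most $V_j$ at time $j$. Suppose that $V_j$ is determined by the past and that $\sum_jV_j\le V$. Then with probability at least $1-2^{-K}$, at all times the median of the $K$ trimmed means is within
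\[3\big(c\delta\,\E_{i\sim\cG}\norm{\Phi_i^j-\bar\Phi^j}^2\big)^{1/2}+17\sqrt{c\nu V}\]
of $\bar\Phi^j=\E_{i\sim\cG}\Phi_i^j$.
\end{lemma}
\begin{proof}
For a copy with errors $e_i$, let $Y=\norm{\E_{i\sim\cG}e_i}^2+c\delta\,\E_{i\sim\cG}\norm{e_i}^2$. At time $j$ its conditional mean grows by at most $(2/n+c\delta)V_j\le c\nu V_j$. So $X=Y/(c\nu V)+1-\sum_{l\le j}V_l/V$ is a nonnegative supermartingale that starts at $1$. Stop it when it first reaches or exceeds $15$. By conditional independence, the product of the stopped processes $1+X$ over the copies is a supermartingale starting at $2^K$. If half of the copies stop, the product is at least $4^K$. By Ville's inequality this has probability at most $2^{-K}$.

Otherwise, more than half of the copies have $Y<15c\nu V$ throughout. By \eqref{eq:tm}, their trimmed means lie within $r=(c\delta\,\E_{i\sim\cG}\norm{\Phi_i^j-\bar\Phi^j}^2)^{1/2}+\sqrt{30c\nu V}$ of $\bar\Phi^j$. The ball that defines the median then has radius at most $2r$ and contains one of them. So the median is within $3r$.
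\end{proof}

\subsection{Proof of robustness}

Apply Lemma~\ref{lem:track} to each call of \textsc{Polish}, with $\Phi_i^j=H_iy_j$ and $V=6\mu\sigma_H^2/(Lb)$. Then $17\sqrt{c\nu V}\le\theta\mu$. By Lemma~\ref{lem:similar} and a union bound, with probability at least $1-p/2$ every iterate of every call satisfies
\begin{equation}\label{eq:err}
\norm{\hat h-Hy}\le3\theta(\norm{Hy}+\gamma_x\norm y)+2\theta\mu,
\end{equation}
with $\theta\mu$ to spare. Assume this, and write $\varrho=\norm{(H+\mu I)y}$. We have $\norm{Hy}\le\varrho+\mu\norm y$ and $\gamma_x\le\mu+\gamma G/\eps$. So for $\norm y\ge16\omega$,
\begin{equation}\label{eq:err2}
\norm{\hat h-Hy}\le\tfrac1{100}(\varrho+\mu\norm y)+3\theta\gamma(G/\eps)\norm y.
\end{equation}

\paragraph{Part (i).} If $y$ is accepted, \eqref{eq:accept} and \eqref{eq:err2} give $\varrho/\norm y\le\mu/2+4\theta\gamma G/\eps$. The Rayleigh quotient of $y$ is at most $-\mu+\varrho/\norm y$, and $\mu\ge\gamma$.

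\paragraph{Part (ii).} Some guess $\mu$ is right. By Lemma~\ref{lem:mix}, except with probability $p/2$, one of its trials gives a warm $z$ or the search has already returned a nonzero vector. We show that $\textsc{Polish}(z,\mu)$ accepts.

Let $A=H+2\mu I$, so that $\frac\mu2I\preceq A\preceq3LI$. Let $r=Ay-\mu z$ and $\psi(y)=\frac12r^\top A^{-1}r$. Then $\nabla\psi=r$ and $\norm r^2/(6L)\le\psi\le\norm r^2/\mu$. As $\norm z\le2$, we have $\psi(0)\le4\mu$. Also $\norm{Hy}+\gamma\norm y\le7\norm{Ay}\le7(\norm r+2\mu)$. So by \eqref{eq:err}, the direction $\hat r=\hat h+2\mu y-\mu z$ satisfies $\norm{\hat r-r}\le50\theta(\norm r+\mu)$.

While $\norm r>\omega\mu/2$, this error is at most $\norm r/5$, and hence at most $\norm{\hat r}/4$. The step $y^+=y-\hat r/(3L)$ then gives
\[\psi(y)-\psi(y^+)\ge\frac{\norm{\hat r}^2}{12L}\ge\max\Big\{\frac{3L}4\norm{y^+-y}^2,\ \frac\mu{24L}\psi(y)\Big\}.\]
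The squared lengths of these steps sum to at most $16\mu/(3L)$, so the routine does not give up. By the choice of $I_2$, unless it accepts earlier it reaches an iterate $y$ with $\norm r\le\omega\mu/2$.

There $y=\mu A^{-1}(Pv+e)$, where $v$ witnesses that $z$ is warm and $\norm e\le\omega$. By the spectral theorem, $\norm{(H+\mu I)P}\le\omega\mu/2$, $\norm{\mu A^{-1}}\le2$ and $\norm{(H+\mu I)A^{-1}}\le1$. Hence $\varrho\le2\omega\mu$. From $\mu y=Ay-(H+\mu I)y$ we get $\norm y\ge20\omega-\omega-2\omega>16\omega$. So $\varrho\le\mu\norm y/8$, and \eqref{eq:err2} implies \eqref{eq:accept}.

\paragraph{Cost.} There are $\tO(1)$ calls of each routine. Since $1/s\le4\nu$, both $I_1$ and $KI_2b$ are $\tO(L/\gamma+\nu\sigma_H^2/\gamma^2)$. \qed

\section{Lower bound on the curvature (Proof of Theorem~\ref{thm:lower})}

Let $\kappa=q/(n-q)\in[\delta,2\delta]$, $k=\sqrt{\rho/\zeta}$ and $a=\frac12\sqrt{\rho\zeta/\kappa}$. Define
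\[\varphi_\pm(x)=-\frac a{k^2}\Big(\pm\cos kx+\frac18\cos2kx\Big).\]
Give $\varphi_+$ to $q$ workers, $\varphi_-$ to $q$ others, and the zero function to the rest. Everyone follows the protocol. In instance $\pm$ the holders of $\varphi_\mp$ are Byzantine, so the objective is $f_\pm=\kappa\varphi_\pm$.

We have $|\varphi_\pm'|\le\frac{5a}{4k}$, $|\varphi_\pm''|\le\frac32a\le L$ and $|\varphi_\pm'''|\le2ak$. So the gradient dissimilarity is at most $\kappa(\frac{5a}{4k})^2\le\zeta^2$. The mean-square Lipschitz condition holds because $\kappa(2ak)^2=\rho^2$. The range of $f_\pm$ has length at most $\frac{9\kappa a}{4k^2}\le F^0$. Both instances therefore satisfy the assumptions.

For every $x$, with $t=|\cos kx|$,
\[\min\{f_+''(x),f_-''(x)\}=\kappa a\big(-t+t^2-\tfrac12\big)\le-\tfrac{\kappa a}2\le-\tfrac14\sqrt{\delta\rho\zeta}.\]
The output has the same law in the two instances. So in one of them the stated event has probability at least $1/2$. \qed

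\section{Convergence of the robust optimizer (Proof of Theorem~\ref{thm:main})}\label{app:main}

Fix one run and condition on the earlier ones. Write $G_t=\norm{\nabla f(x_t)}$ and $E_t=\norm{\hat g_t-\nabla f(x_t)}$.

\begin{lemma}[Aggregation error]\label{lem:agg}
$\sum_{t<N}\E E_t\le\frac1{20}\sum_{t<N}(\eps+\E G_t)$.
\end{lemma}
\begin{proof}
Given the coins that choose the step types, all restart times and batch sizes are fixed. A restart contributes variance at most $V/2$ to the error $e_i=m_i-\nabla f_i(x_t)$. Integrating (A2) along a step shows that one sampled difference has variance at most $\sigma_H^2\ell_t^2$. So the update contributes at most $V\ell_t\sigma_H/(2\sigma)$, and these terms sum to at most $V/2$ between restarts. The increments are orthogonal over time and over workers. With $Z^2=\E_{i\sim\cG}\norm{e_i}^2$, we obtain at each time
\[\E Z^2\le V,\qquad\E\norm{\bar m-\nabla f(x_t)}^2\le2V/n.\]

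\emph{Short runs.} By \eqref{eq:tm}, $\E E_t\le\sqrt{c\delta}\,\E\zeta(x_t)+2\sqrt c\,\bar\eps$. In the same way, the error $\tilde E=\norm{\tilde g-\nabla f(x_t)}$ of an audit in a long run has conditional mean at most $\sqrt{c\delta}\,\zeta(x_t)+2\sqrt c\,\bar\eps$.

\emph{Long runs.} Let $w^\star$ be uniform on $\cG$, and put $g^\star=o+Mw^\star$ and $S^2=\E_{i\sim\cG}\norm{m_i-o}^2$. We claim that
\begin{equation}\label{eq:comp}
\norm{g^\star-\bar m}\le\sqrt c\,\min\{\sqrt\delta S,\ S^2/\tau\}.
\end{equation}
If more than $2q$ workers are far, at least $q$ of them are good, so $\sqrt\delta\le S/\tau$. In this case $g^\star=o$, and \eqref{eq:tm} gives the claim. Otherwise $\bar m-g^\star=\E_{i\sim\cG}[(m_i-o)\mathbf 1\{i\text{ far}\}]$. Its norm is at most $S^2/\tau$, and at most $2\sqrt\delta S$ by Cauchy--Schwarz. This proves \eqref{eq:comp}.

By \eqref{eq:tm} and $1+c\delta\le c$, we have $S\le\sqrt c\,(\zeta(x_t)+Z)$. Use the first bound in \eqref{eq:comp} if $Z\le\zeta(x_t)$, and the second otherwise. For $E_t^\star=\norm{g^\star-\nabla f(x_t)}$ this gives
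\[\E E_t^\star\le2c\sqrt\delta\,\E\zeta(x_t)+(4c^{3/2}+\sqrt2)\bar\eps.\]
Now consider an audit, with $u=\unit(\hat g-\tilde g)$ and step size $\alpha=(n^3\bar\eps)^{-1}$. We have $\norm{M^\top u}^2\le n\tau^2=\bar\eps/\alpha$, and
\[\inp{M^\top u}{w-w^\star}=\inp u{\hat g-g^\star}\ge\norm{\hat g-\tilde g}-\norm{g^\star-\tilde g}\ge E_t-E_t^\star-2\tilde E.\]
So the audit lowers $\norm{w-w^\star}^2$ by at least $2\alpha(E_t-E_t^\star-2\tilde E-\bar\eps/2)$. Initially $\norm{w-w^\star}^2=1/|\cG|-1/n\le2\delta/n$. The audit coin has probability $qn/N$, and it is tossed after $E_t$ and $E_t^\star$ are fixed. Summing over $t$ gives
\[\frac1N\sum_t\E\Big[E_t-E_t^\star-2\sqrt{c\delta}\,\zeta(x_t)-4\sqrt c\,\bar\eps-\frac{\bar\eps}2\Big]\le\frac{2\delta/n}{2\alpha qn}=\bar\eps.\]

In both kinds of run, therefore, $\sum_t\E E_t\le6c^{3/2}\sum_t(\sqrt\delta\,\E\zeta(x_t)+\bar\eps)$. Admissibility gives $\sqrt\delta\,\zeta(x_t)\le\sqrt{c_0}(\eps+G_t)$, and $12c^{3/2}\sqrt{c_0}\le1/20$.
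\end{proof}

\begin{lemma}[Descent bound]\label{lem:descent}
Let $\beta_t$ be the indicator that $G_t\le\eps$ and $\lambda_{\min}(\nabla^2f(x_t))<-\gamma$. Then
\[\E[f(x_{t+1})-f(x_t)]\le\ell\,\E\big[-0.8G_t-\eps\beta_t+2E_t+0.015\eps\big].\]
\end{lemma}
\begin{proof}
We have $\inp{\nabla f(x_t)}{\unit(\hat g_t)}\ge G_t-2E_t$ and $L\ell\le\eps/100$. So a gradient step changes $f$ by at most $\ell(-G_t+2E_t+0.005\eps)$. It is taken with probability at least $0.88$, independently of $x_t$ and $\hat g_t$.

In a curvature step, the random sign cancels the linear term in expectation. By (A2), $\nabla^2f$ is $\rho$-Lipschitz. If the conclusions of Theorem~\ref{thm:search} hold, the mean change is at most
\[\frac{\gamma^2}{2\rho^2}\,y^\top\nabla^2f(x_t)y+\frac{\gamma^3}{6\rho^2}\norm y^3\le\frac{\gamma^3}{12\rho^2}\Big(-\beta_t+\frac{24\theta G_t}\eps\Big).\]
If they fail, the mean change is at most $\frac{L\gamma^2}{2\rho^2}\le\frac{\gamma^3}{12\rho^2}(-\beta_t+7L/\gamma)$. This has probability at most $\gamma/(700L)$. Since $\pi\gamma^3/(12\rho^2)=\ell\eps$, curvature steps contribute at most $\ell(-\eps\beta_t+24\theta G_t+0.01\eps)$. Add the two contributions.
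\end{proof}

\paragraph{Correctness.} Sum Lemma~\ref{lem:descent} over $t$, and use Lemma~\ref{lem:agg} and $F^0/(N\ell)=\eps/100$. This gives
\[\tfrac1N\textstyle\sum_t\E[0.7G_t+\eps\beta_t]\le\eps/8.\]
The bracket is at least $0.7\eps$ at any point that is not $(\eps,\gamma)$-stationary. So each run's candidate is $(\eps,\gamma)$-stationary with conditional probability at least $1/2$. The probability that all the runs take place and none has such a candidate is at most $p/2$.

The pair $(4\eps,4\gamma)$ is also admissible. By Lemma~\ref{lem:track} with $V=\sigma^2/b_\star$ and by Theorem~\ref{thm:search}, the following hold in all final tests, except with total probability $p/2$. The median is within $(\eps+\norm{\nabla f(\hat x)})/10$ of $\nabla f(\hat x)$, and the search satisfies (i) and (ii) for $(4\eps,4\gamma)$. Then a candidate that passes has gradient norm at most $4\eps$, and so by (ii) it is $(4\eps,4\gamma)$-stationary. An $(\eps,\gamma)$-stationary candidate passes, because by (i) a nonzero output would have curvature below $-\gamma$.

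For the last sentence of the theorem, take the smallest admissible $\eps$ and $\gamma$. If that $\gamma$ exceeds $L$, the curvature bound holds at every point, and we set $\pi=0$; the same proof applies with $\beta_t=0$.

\paragraph{Cost.} Let $\Lambda$ be the total nominal length of a run. Then $\E\Lambda\le100F^0/\eps+1200\rho F^0/\gamma^2$. There are at most $1+\Lambda\sigma_H/\sigma$ restarts, and the other updates cost $O(N+\sigma\sigma_H\Lambda/V)$ in total. Also, no single update costs more than $O(1+\sigma^2/V)$. So maintaining $m_i$ costs $O(N+\Gamma\sigma^2/V)$ in expectation.

In a short run this is $O(N+\nu\Gamma\sigma^2/\eps^2)$, and $\delta\Gamma\le q^2$. In a long run it is $O(N+\Gamma\sigma^2/(n\eps^2))$. The audits then add $qnb_\star=O(N+q^2\sigma^2/\eps^2)$ in expectation, and $q^2\le\delta\Gamma$. The gradient part of the final test costs $\tO(1+\nu\sigma^2/\eps^2)$, which these terms cover. The expected number of searches is $N\pi+1=O(N_2)$. With Theorem~\ref{thm:search} and $N=O(N_1+N_2L/\gamma)$, we obtain \eqref{eq:main}. \qed

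\section{Implementing the search with gradients only}\label{app:fd}

Suppose also that the sample Hessians are $\bar\rho$-Lipschitz for some known finite $\bar\rho$. Replace each product $\nabla^2F_i(x;\xi)y$ by
\[\frac{\norm y}r\big(\nabla F_i(x+r\unit(y);\xi)-\nabla F_i(x;\xi)\big).\]
The error is at most $\iota\norm y$, where $\iota=\bar\rho r/2$. We show that Theorem~\ref{thm:search}, and hence Theorem~\ref{thm:main}, still holds once $\iota\le1$ is below a threshold that depends only on the known parameters. The number of oracle calls does not depend on $\iota$ or $\bar\rho$. As elsewhere, arithmetic is exact.

In \textsc{Polish}, a good worker's running sum differs from the sum of exact products along the same path by at most $\iota\sqrt{6I_2\mu/L}$. By \eqref{eq:tm}, this adds at most $3(1+\sqrt c)$ times as much to the bound of Lemma~\ref{lem:track}. For small $\iota$, the spare $\theta\mu$ in \eqref{eq:err} absorbs it.

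In Lemma~\ref{lem:mix}, define $P_{t,k}$ from the exact sample Hessians. These have $\E\norm{\nabla^2F_i}^2\le d(L^2+\sigma_H^2)$. So with probability $0.99$, all those used by good buckets in a trial are bounded by a number that depends only on the parameters. On this event, induction over the $I_1$ iterations gives a number $U\ge1$, again depending only on the parameters, such that
\[\norm{P_{t,k}}\le U\quad\text{and}\quad\norm{z_{t,k}-P_{t,k}v_t}\le\iota U\qquad(k\in\cK_t).\]
Thus $R_t\le2U$, and \eqref{eq:growth} becomes $(a_t-\iota U^{J+1})\chi_t\le2R_ta_{t+1}$. By Markov's inequality, with probability $0.99$ every $\chi_t$ is at least $\chi_\star=(200(J+1))^{-4}$. Choose $\iota$ so that
\[\iota U\le\eta\quad\text{and}\quad2\iota U^{J+1}\le\frac{0.4^J}{2\sqrt d}\Big(\frac{\chi_\star}{8U}\Big)^{J+1}.\]
Induction on $t$ gives $a_t\ge\Pi d^{-1/2}(\chi_\star/(8U))^t\ge2\iota U^{J+1}$, and hence $a_t\chi_t\le4R_ta_{t+1}$. So the geometric mean of the $R_t$ is at least $1/100$, and each $D_t$ grows by at most $\eta$. Therefore \eqref{eq:avg} holds with probability at least $0.68$, and the rest of the proof is unchanged. \qed

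\end{document}
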